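\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{\LARGE\bf Identification of a spatially varying reaction coefficient from steady states via setpoint regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional reaction-diffusion equation with reaction term $k(x)f(u)$ is controlled and measured at one end, and its output is regulated to a setpoint. When $f$ is linear, the steady inputs reveal only one number about $k$. We prove that they determine the whole profile $k$ for three classes of known monotone laws: analytic laws with superlinear power asymptotics, laws of Michaelis--Menten type, and the powers $u^m$ with $0<m<1$. The profile is assumed piecewise smooth, and either bounded away from zero or identically zero on each piece. Any interval of positive setpoints suffices for the first two classes. The third requires a sweep from zero until the dead core disappears. In particular, first order is the only positive reaction order for which steady data fail to identify such a profile. For exact measurements, we obtain an estimator and an observer that converge to the profile and the state without a priori bounds.
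\end{abstract}

\section{Introduction}
In a porous catalyst or an enzyme membrane, the reaction rate is the product of a kinetic law $f(u)$ and a local activity $k(x)$ \cite{aris}. The law can be measured in a well-mixed vessel, whereas the activity varies with depth and is hidden from view. Besan\c{c}on, Cristofaro and Ferrante \cite{bcf} proposed to identify $k$ by regulating the boundary output to a setpoint and reading the steady value of the input. They proved that this works for linear $f$ and constant $k$. For linear $f$ the steady input is proportional to the setpoint, so no second parameter can be obtained in this way. We show that for the most common nonlinear laws the same experiment identifies an unknown function of $x$.

Spatially varying coefficients are classically handled through transient data, by spectral methods \cite{pierce} or adaptive backstepping \cite{sk}. Steady data are the subject of inverse problems for semilinear elliptic equations \cite{is,fo,llls,jns}, surveyed in \cite{ren}. In particular, the Dirichlet-to-Neumann map determines $k$ in $\Delta u=k(x)u^m$ for integers $m\ge2$ \cite{llls}. These results need at least two space dimensions, because they use an infinite-dimensional space of solutions of the linearized equation. A one-parameter family of boundary values is used in \cite{klwz}, but to recover a term that does not depend on $x$. The contributions of this paper are the following:
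\begin{itemize}
\item For the laws (F1)--(F3) below, a single scalar steady-state curve determines a piecewise smooth profile in the sense of Definition~\ref{def:K} (Theorem~\ref{th:main}). For positive $k$, this supplies the one-dimensional case of the uniqueness theorem for power nonlinearities.
\item For the same laws and exact measurements, the compensator of \cite{bcf} yields globally convergent estimates of the profile and the state (Theorem~\ref{th:joint}).
\end{itemize}

The main idea is to continue the equilibria to complex setpoints, beyond the value at which they become singular at the boundary. The singularity then moves into the medium and probes it point by point. Several ingredients are classical: boundary blow-up \cite{keller,osserman}, Painlev\'e's device of correcting the energy near a movable singularity (see \cite{fh}), layer stripping as in inverse spectral theory \cite{simon}, and the inversion of generalized Stieltjes transforms \cite{sumner}.

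Section~\ref{sec:pb} states the problem and Section~\ref{sec:main} proves the identification theorem. Joint estimation is treated in Section~\ref{sec:joint}, and reactions of unknown order in Section~\ref{sec:ex}.

\subsection{Notation}
We write $F(u)=\int_0^uf$, and $[q]_\epsilon$ for the H\"older seminorm of exponent $\epsilon$. The letters $c,C$ denote positive constants that may change from line to line, and $C_f$ depends on $f$ only. Sectors are taken on the Riemann surface of the logarithm. For $z\in\mathbb C$, $d(z)$ is the distance from $z$ to $[0,\infty)$.

\subsection{Preliminaries}
\begin{fact}\label{f:inv}
Let $\Theta$ be holomorphic on $\{\re\zeta<R,\ |\im\zeta|<\theta\}$ and real on the real axis, with $|\Theta'-1|\le1/10$. Then $\Theta$ is injective, $|\im\Theta|\le1.1|\im\zeta|$, and the image of $\Theta$ contains $\{\re\zeta<\Theta(R-\theta),\ |\im\zeta|<0.9\,\theta\}$.
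\end{fact}
This follows by integrating $\Theta'$ along segments and applying Rouch\'e's theorem on discs with real centers. We also use the Landau--Kolmogorov inequality.
\begin{fact}\label{f:lk}
If $q\in C^n[0,1]$, $\|q\|_\infty\le M\le1$ and $\|q^{(n)}\|_\infty\le1$, then $\|q'\|_\infty\le C_nM^{1-1/n}$.
\end{fact}

\section{Problem setting}\label{sec:pb}
Consider
\begin{equation}\label{eq:sys}
\begin{gathered}
u_t=\lambda u_{xx}-k(x)f(u),\qquad x\in(0,1),\\
u_x(0,t)=0,\qquad u_x(1,t)=v(t),\qquad y(t)=u(1,t).
\end{gathered}
\end{equation}
The constant $\lambda>0$ and the law $f$ are known. The profile $k\ge0$ and the initial state $u_0\in\mathcal L^\infty(0,1)$ are unknown. The law is continuous and nondecreasing on $\R$, vanishes at $0$, is positive on $(0,\infty)$, and satisfies one of the following conditions.
\begin{itemize}
\item[(F1)] $f$ is real analytic on $(0,\infty)$ and $f(u)=O(u)$ as $u\downarrow0$. There are $m>1$ and $f_0,\epsilon_0>0$ such that, for every $\theta$, $f$ continues holomorphically to a sector $\{|u|>R_\theta,\ |\arg u|<\theta\}$, on which $f(u)=f_0u^m(1+O(|u|^{-\epsilon_0}))$.
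\item[(F2)] The restriction of $f$ to $(0,\infty)$ continues to a nondecreasing real analytic function on some $(u_p,\infty)$, $u_p<0$, with a simple pole at $u_p$.
\item[(F3)] $f(u)=u^m$ for $u\ge0$, with $0<m<1$.
\end{itemize}
Condition (F1) covers $u^m$ for every real $m>1$, and all monotone polynomial or rational laws of superlinear growth. Condition (F2) covers the Michaelis--Menten law $u/(K+u)$ and positive sums of such terms, with or without a linear term.

\begin{definition}\label{def:K}
A profile belongs to $\K^n$ if $[0,1]$ has a finite partition into intervals such that, on each of them, the profile extends to a $C^n$ function on the closure that is either strictly positive or identically zero.
\end{definition}
The partition is not assumed known. Our goals are:
\begin{itemize}
\item to recover $k$ from the steady values of $v$ and $y$;
\item to estimate the state $u$ asymptotically.
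\end{itemize}

The standard approach would be to expand the data at a small setpoint. For $f(u)=u^2$ and $\lambda=1$, the steady input at output $y$ is
$$y^2\int_0^1k-2y^3\int_0^1\Big(\int_0^xk\Big)^2dx+O(y^4).$$
Each order gives only one number, and these numbers are increasingly nonlinear in $k$. The density arguments used in higher dimensions are therefore unavailable. We work instead where the equilibria become singular.

\section{Main results}\label{sec:main}
\subsection{Outline of the identification scheme}
We use the compensator of \cite{bcf}, with arbitrary gains $\gamma,\rho>0$:
\begin{equation}\label{eq:PI}
\dot\chi=-\rho(y-y_r),\qquad v=\chi-\gamma(y-y_r).
\end{equation}
For $y_r\ge0$ the closed loop has a unique equilibrium $(\bar u,\bar\chi)$, given by
$$\lambda\bar u''=kf(\bar u),\quad\bar u'(0)=0,\quad\bar u(1)=y_r,\qquad\bar\chi=\bar u'(1)\eqqcolon g_k(y_r).$$
Indeed, $\bar u$ minimizes the strictly convex functional $\int_0^1(\lambda u'^2/2+kF(u))$ subject to $u(1)=y_r$. It is nondecreasing in $x$, takes values in $[0,y_r]$, and depends continuously on $y_r$. We call $g_k$ the \emph{characteristic}.

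Under (F3), $\bar u$ may vanish on an interval $[0,s]$, the dead core, in which $k$ has no effect. We therefore call an interval $Y=[y_-,y_+]$, $0\le y_-<y_+$, \emph{admissible} for $k$ in the following cases: always under (F1) or (F2), and under (F3) if $y_-=0$ and the equilibrium at $y_+$ has $\bar u(0)>0$. The last condition holds as soon as $\lambda y_+^{1-m}>\int_0^1k$.

\begin{theorem}\label{th:main}
Let $f$ satisfy (F1), (F2) or (F3). There is an integer $n$, depending only on $f$, with the following property. If $k_1,k_2\in\K^n$ and $g_{k_1}=g_{k_2}$ on an interval admissible for $k_1$, then $k_1=k_2$ almost everywhere.
\end{theorem}
We first show that the compensator measures $g_k$. The theorem is then proved in Sections~\ref{sec:cont}--\ref{sec:rec}.

\subsection{Well-posedness and convergence}
Let $\tilde u=u-\bar u$, $\tilde\chi=\chi-\bar\chi$ and $\|\tilde z\|^2=\|\tilde u\|_{\mathcal L^2}^2+\lambda\tilde\chi^2/\rho$. Let $\omega_f$ be the modulus of continuity of $f$ on $[-1,y_++1]$.
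\begin{proposition}\label{p:reg}
Let $k\ge0$ be bounded and $y_r\in[0,y_+]$. The loop \eqref{eq:sys}--\eqref{eq:PI} has a unique bounded weak solution on $[0,\infty)$, and $\|\tilde z\|$ is nonincreasing. If $\|\tilde z(0)\|\le R$ and $0<\delta\le1$, then
\begin{equation}\label{eq:reg}
\|\tilde z(t)\|\le CRe^{-c\delta t/(1+R)}+C\omega_f(\delta),
\end{equation}
with $c,C$ independent of $y_r$, $R$ and $\delta$.
\end{proposition}
\begin{proof}
Make $f$ constant on each side of a large interval. The theory of monotone evolution equations \cite[Ch.~2]{lions} gives a unique global solution, and
$$\tfrac12\tfrac d{dt}\|\tilde z\|^2=-\mathcal N_1-\mathcal N_2,$$
where $\mathcal N_1=\lambda\|\tilde u_x\|_{\mathcal L^2}^2+\lambda\gamma\tilde u(1)^2$ and $\mathcal N_2=\int k(f(u)-f(\bar u))\tilde u\ge0$. This bounds $\chi$ independently of the truncation. By the maximum principle,
\begin{equation}\label{eq:max}
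|u|\le\max\{\|u_0\|_\infty,\ \sup|y_r+\chi/\gamma|\},
\end{equation}
so the truncation can be chosen inactive.

As in \cite{bcf}, add a cross term and set $\mathcal V=\frac12\|\tilde z\|^2-\varepsilon\tilde\chi\int\tilde u$. Then
\begin{align*}
\dot{\mathcal V}={}&-\mathcal N_1-\mathcal N_2-\varepsilon\lambda\tilde\chi^2+\varepsilon\tilde u(1)\Big(\rho\int\tilde u+\lambda\gamma\tilde\chi\Big)\\
&+\varepsilon\tilde\chi\int k(f(u)-f(\bar u)).
\end{align*}
Splitting according to whether $|\tilde u|\le\delta$ bounds the last integral in modulus by $C\omega_f(\delta)+\mathcal N_2/\delta$. Take $\varepsilon=c\delta/(1+R)$ with $c$ small. Since $|\tilde\chi|\le CR$ and $\mathcal N_1\ge c\|\tilde u\|_{\mathcal H^1}^2$, Young's inequality gives $\dot{\mathcal V}\le-c\varepsilon\mathcal V+C\varepsilon\omega_f(\delta)^2$. As $\mathcal V$ is comparable to $\|\tilde z\|^2$, this proves \eqref{eq:reg}.
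\end{proof}

\subsection{Equilibria beyond the singularity}\label{sec:cont}
In the rest of Section~\ref{sec:main} we set $\lambda=1$, replacing $k$ by $k/\lambda$, and study
\begin{equation}\label{eq:ode}
u''=kf(u),\qquad u'(0)=0.
\end{equation}
Let $G_k(x,y)$ be the slope $u'(x)$ of the solution on $[0,x]$ with $u(x)=y$, so that $g_k=G_k(1,\cdot)$. This subsection and the next concern (F1) and (F2), with the following notation:
$$\begin{array}{c|ccccc}
&I&u_\infty&w&\sigma&r\\\hline
\text{(F1)}&(0,\infty)&+\infty&u&-2/(m-1)&2-2\sigma\\
\text{(F2)}&(u_p,\infty)&u_p&u-u_p&1&0
\end{array}$$
Under (F2), $f$ now denotes the analytic continuation. We normalize its residue to $-1$ by moving a constant factor into $k$. In both cases $F(u)\to+\infty$ as $u\to u_\infty$.

Solutions with values in $I$ are monotone in $x$ and analytic in $u^0=u(0)$. Since $f$ is nondecreasing, the variational equation gives
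\begin{equation}\label{eq:mono}
\partial u/\partial u^0\ge1.
\end{equation}
Thus $u^0\mapsto u(x)$ is an analytic diffeomorphism from an interval onto $I$, and $G_k(x,\cdot)$ is analytic on $I$.

Fix $k\in\K^n$ with $n\ge r+5$, and $x_*\in(0,1]$ with $k(x_*)>0$. Values at $x_*$ always mean left limits. For $x<x_*$ close to $x_*$, every solution on $[0,x_*]$ with $u(x)$ near $u_\infty$ satisfies $u'^2\ge c(F(u)-F(u(x)))$ on $[x,x_*]$. Hence
$$c(x_*-x)\le\Big|\int_{u(x)}^{u_\infty}\big(F(s)-F(u(x))\big)^{-1/2}ds\Big|.$$
The right side tends to zero as $u(x)\to u_\infty$. Consequently, as $u(x_*)\to u_\infty$, the solutions converge monotonically to a solution $u_*$ on $[0,x_*)$ that tends to $u_\infty$ at $x_*$.

The next lemma removes the singularity of the equation along $u_*$. Write $\Sigma=\{0<|\xi|<\rho_0,\ |\arg\xi|<3\pi/2\}$, with $\rho_0$ small.
\begin{lemma}\label{l:coord}
For $x\le x_*$ near $x_*$ there are coordinates $Z=(\xi,h)$, replacing $(u,u')$, such that $\xi\downarrow0$ and $h\to h_*\in\R$ along $u_*$, and the equation becomes $Z'=V(x,Z)$. The field $V$ is continuous, holomorphic in $Z\in\Sigma\times\{|h-h_*|<\rho_0\}$, and real for $\xi>0$ and real $h$. Moreover,
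\begin{equation}\label{eq:V}
V(x,\xi,h)=V^0(x,h)+O(|\xi|^{2\epsilon}),
\end{equation}
where $\epsilon\in(0,1/4]$ depends only on $f$. Here $V^0$ is affine in $h$ with $C^1$ coefficients, and its first component at $(x_*,h_*)$ is a negative number $-c_*$.
\end{lemma}
\begin{proof}
\emph{Case (F1).} Put $u=\xi^\sigma$ and $E=u'^2/2-kF(u)$. For small $\epsilon$,
\begin{gather*}
W(\xi)\coloneqq F(\xi^\sigma)=W_0\xi^{-r}(1+O(|\xi|^{2\epsilon})),\\
\beta(\xi)\coloneqq|\sigma|^{-1}\xi^{1-\sigma}\sqrt{2W}=\beta_0+O(|\xi|^{2\epsilon}),
\end{gather*}
with $W_0,\beta_0>0$. With $b_E=\beta\sqrt{k+E/W}$, the equation reads $\xi'=-b_E$, $E'=-k'W$. We seek $h=E-P(x,\xi)$, which satisfies
\begin{equation}\label{eq:h}
h'=-\mathcal R(P)+\frac{\beta^2P_\xi}{W(b_{P+h}+b_P)}\,h,\qquad\mathcal R(P)\coloneqq k'W+P_x-b_PP_\xi.
\end{equation}

Let $\mathcal S^\mu$ consist of the functions of $(x,\xi)$ that are holomorphic in $\xi$ on a sector slightly wider than $\Sigma$, real for $\xi>0$, and $O(|\xi|^\mu)$ together with their available $x$-derivatives. After shrinking the sector, $\partial_\xi$ maps $\mathcal S^\mu$ into $\mathcal S^{\mu-1}$. For $\mu\ne-1$, each element of $\mathcal S^\mu$ has a primitive in $\mathcal S^{\mu+1}$: integrate from a positive point if $\mu<-1$, and from $0$ otherwise.

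Suppose that $P\in\mathcal S^{1-r}$ and $\mathcal R(P)\in\mathcal S^\mu$, with $-r\le\mu\ne-1$. Let $\Pi\in\mathcal S^{\mu+1}$ be a primitive of $\mathcal R(P)/b_P$. Then
$$\mathcal R(P+\Pi)=\Pi_x-\frac{\beta^2(P+\Pi)_\xi}{W(b_{P+\Pi}+b_P)}\,\Pi\in\mathcal S^{\mu+1}.$$
Start from $P=0$ and $\mu=-r$. After the first step, round the exponent down to an element of $\mathbb Z+\frac12$. At most $r+2$ steps, each using one derivative of $k$, produce $P\in\mathcal S^{1-r}$ with $\mathcal R(P)\in\mathcal S^{1/2}$.

For this $P$ we have $b_PP_\xi/W=k'+O(|\xi|)$. Thus \eqref{eq:h} gives \eqref{eq:V} with $V^0=(-\beta_0\sqrt k,\ k'h/(2k))$. Along $u_*$, the quantity $b_{P+h}$ is positive, so \eqref{eq:h} can be read as a linear equation for $h$ with bounded coefficients. Hence $h$ converges.

\emph{Case (F2).} The function $e^{-F}$ is a holomorphic coordinate near $u_p$ that vanishes at $u_p$. Therefore $-fe^{-F}=\varphi(e^{-F})$, with $\varphi$ holomorphic and $\varphi(0)>0$. Put
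$$p=-\frac{u'}{\sqrt{2k}},\qquad Q=p^2,\qquad\nu=e^{F(u)-Q},\qquad\xi=\int_p^\infty e^{-s^2}ds.$$
Differentiation gives
$$\nu'=\frac{k'}kQ\nu,\qquad\xi'=-\sqrt{k/2}\;\nu\,\varphi(e^{-Q}/\nu)+\frac{k'}{2k}\,pe^{-Q}.$$
Along $u_*$ we have $\int u'^2dx\le C\int_{u_p}^0\sqrt F\,du<\infty$. So $\nu$ has a positive limit $h_*$, and $Q\to\infty$.

On horizontal half-strips, $\xi=\frac{e^{-Q}}{2\sqrt Q}\big(1-\frac1{2Q}+O(|Q|^{-2})\big)$ as $\re Q\to\infty$. By Fact~\ref{f:inv}, applied to $-Q\mapsto\log\xi$ with $\theta=2\pi$, $Q$ is a holomorphic function of $\xi\in\Sigma$. It satisfies
\begin{equation}\label{eq:Q}
\re Q\sim\log\frac1{|\xi|},\qquad\im Q=O(1),\qquad\xi Q_\xi=-1+\frac1{2Q}+O(|Q|^{-2}).
\end{equation}
Let $\beta(x)=\varphi(0)\sqrt{k/2}$ and $h=\nu+\frac{k'}{k\beta}\int_0^\xi Q\,d\xi$. Then $\xi'=-\beta\nu+O(|\xi Q|)$ and $h'=O(|\xi Q^2|)$. This is \eqref{eq:V} with $V^0=(-\beta h,0)$.
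\end{proof}

We can now continue the equilibria around the singularity.
\begin{proposition}\label{p:cont}
There are a real multiple $a$ of $u^0-u_*(0)$ and a decreasing function $A\in C^{1,\epsilon}$, with $A(x_*)=0$ and $A'(x_*)=-1$, for which the following holds. For $x\le x_*$ near $x_*$, the solution $u(x;a)$ of \eqref{eq:ode} continues holomorphically from real $a<A(x)$ to $\{|a|<\rho_0\}\setminus[A(x),\infty)$, with $\arg w$ bounded. As $(x,a)\to(x_*,0)$,
\begin{equation}\label{eq:asy}
\frac{w'}w\sim\frac{\partial_aw}w\sim\frac{-\sigma}{A(x)-a},\qquad u'^2\sim2kF(u).
\end{equation}
With $\ell=|A(x)-a|$ and $L=\log(1/\ell)$, we have $|F(u)|\le C\ell^{-r}L$ and
\begin{equation}\label{eq:ker}
\partial_aF(u)=c_1(x)(A(x)-a)^{-r-1}(1+\mathcal E),
\end{equation}
where $c_1$ is positive and $\epsilon$-H\"older. Under (F1), $\mathcal E=O(\ell^\epsilon)$. Under (F2), $\re\mathcal E=O(L^{-1})$ and $\im\mathcal E=O(L^{-2})$.
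\end{proposition}
\begin{proof}
By \eqref{eq:V} and Cauchy's estimates, the Jacobian of $V$ in $Z$ satisfies $|dV|\le C|\xi|^{2\epsilon-1}$ on smaller sectors. This is integrable along $u_*$, so $\partial Z/\partial u^0$ has a limit at $x_*$.

We claim that the first component of this limit is nonzero. Otherwise Gronwall's lemma, applied backwards, would give $|\partial\xi/\partial u^0|\le C\int_x^{x_*}|\partial_hV_1|$. Under (F1) this is $O(\xi^{r+1})$, whence $\partial u/\partial u^0=O(\xi^{r+\sigma})\to0$. Under (F2) it is $O(\xi)$. Then $F(u)=Q+\log\nu$ has a bounded derivative in $u^0$, and again $\partial u/\partial u^0\to0$ because $|f(u)|\to\infty$. Both conclusions contradict \eqref{eq:mono}. We may thus normalize $a$ so that $\partial_a\xi\to-c_*$ along $u_*$.

Consider $\im a\ge0$. Let $\psi$ be a smooth cutoff supported in $(-5\pi/4,\pi/4)$ and equal to $1$ on $[-9\pi/8,\pi/8]$. The field $\tilde V=V^0+\psi(\arg\xi)(V-V^0)$ is single-valued and continuous on a full neighborhood of $(0,h_*)$. It satisfies
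$$\re\tilde V_1\le-c_*/2,\qquad|\tilde V(x,Z)-\tilde V(x,\hat Z)|\le C|\xi|^{2\epsilon-1}|Z-\hat Z|.$$
By the first inequality, $\int_{x_0}^{x_*}|\xi|^{\epsilon-1}dx\le C(x_*-x_0)^\epsilon$ along every trajectory. Solve $Z'=\tilde V$ from the true data $Z(x_0;a)$, taking first $x_0$ close to $x_*$ and then $a$ small. Gronwall's lemma gives uniqueness, Lipschitz dependence on $a$, and
\begin{equation}\label{eq:lip}
|\xi(x;a)-\xi(x;\hat a)+c_*(a-\hat a)|\le c_*|a-\hat a|/10.
\end{equation}

For real $a$, the trajectory remains real while $\xi>0$, and $\re\xi$ decreases strictly in both $x$ and $a$. Hence, for $x$ near $x_*$, there is a unique $A(x)\ge0$ with $\xi(x;A(x))=0$. Apply \eqref{eq:lip} with $\hat a=A(x)$. If $\im a>0$ or $a<A(x)$, it shows that $\xi\ne0$ and $\psi(\arg\xi)=1$. For the remaining $x\ge x_0$ the same holds by continuity, after reducing $\rho_0$. These trajectories therefore solve the original system and are holomorphic in $a$. Reflection defines them for $\im a<0$.

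Cauchy's estimates also give
$$|dV(x,Z)-dV(x,\hat Z)|\le C|Z-\hat Z|^\epsilon\big(|\xi|^{\epsilon-1}+|\hat\xi|^{\epsilon-1}\big).$$
By the variational equation, $\partial_aZ$ is thus bounded and $\epsilon$-H\"older in $(x,a)$ for $\im a>0$, up to the real axis. With $c_0(x)=-\partial_a\xi(x;A(x))>0$ we obtain
\begin{equation}\label{eq:xi}
\partial_a\xi=-c_0(x)(1+O(\ell^\epsilon)),\qquad\xi=c_0(x)(A(x)-a)(1+O(\ell^\epsilon)).
\end{equation}
The implicit function theorem gives $A'=V^0_1/c_0$, which proves the assertions about $A$.

Note that $\xi'\to-c_*$ and $c_0(x_*)=c_*$. Under (F1), the remaining assertions follow from \eqref{eq:xi}, since $w=\xi^\sigma$, $F(u)=W(\xi)$ and $E/W=O(|\xi|)$. Here $c_1=rW_0c_0^{-r}$. Under (F2), we have $F(u)=Q+\log\nu$ and $\partial_a\nu=O(L)$. Then \eqref{eq:Q} gives \eqref{eq:ker} with $c_1=1$ and $\mathcal E=-1/(2Q)+O(L^{-2})$. In the same way $F(u)'\sim(A-a)^{-1}$. Finally, $f(u)\sim-1/w$ and $u'^2=2kQ$ give \eqref{eq:asy}.
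\end{proof}

\subsection{Linearization in a thin layer}
Suppose that $k_1,k_2\in\K^n$ satisfy
\begin{equation}\label{eq:same}
G_{k_1}(x_*,\cdot)=G_{k_2}(x_*,\cdot)\ \text{ on }I,\qquad k_1(x_*)=k_2(x_*)>0.
\end{equation}
Let $u_1,w,A,\ell,c_1,\mathcal E$ be the objects of Proposition~\ref{p:cont} for $k_1$, and let $\tilde k=k_2-k_1$. For $x_1<x_*$ close to $x_*$, put
$$t=A(x_1),\qquad M=\max_{[x_1,x_*]}|\tilde k|\le Ct.$$
In this static analysis, $t$ measures the thickness of the layer. Constants do not depend on $x_1$. Rescale by $s=A(x)/t$ and $z=a/t$, and define
$$q(s)=\frac{\tilde k(x)c_1(x)}{|A'(x)|},\qquad\Phi(z)=\int_0^1\frac{q(s)(1+\mathcal E)}{(s-z)^{r+1}}\,ds.$$
The next result says that, up to an error of higher order in $M$, $\Phi$ extends across the support of $q$. No smallness of $\tilde k$ on $[0,x_1]$ is required.
\begin{proposition}\label{p:lin}
There is an integer $N\ge r+2$, depending only on $f$, such that for all small $t$
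\begin{equation}\label{eq:key}
|H(z)-\Phi(z)|\le CM^{3/2}d(z)^{-N}\qquad(z\in\mathcal D,\ d(z)>0).
\end{equation}
Here $\mathcal D=\{|z-1|<3,\ \re z<1\}$, and $H$ is a function, depending on $t$, that is holomorphic on all of $\mathcal D$ and real on the real axis.
\end{proposition}
\begin{proof}
Let $\mathcal Q=\{0<|1-z|<4,\ |\arg(1-z)|<2\pi/3\}$ and $d=d(z)$. For $z\in\mathcal Q$ and $x\in[x_1,x_*]$ we have $td\le\ell\le5t$. Proposition~\ref{p:cont} and Cauchy's estimates give
\begin{equation}\label{eq:size}
\begin{gathered}
k_1|F^{(j)}(u)|\le C_f|w|^{2-j}\ell^{-2}\qquad(|u-u_1|\le|w|/4,\ j\le3),\\
|w|^2\ell^{-2}\le C\Gamma d^{-r-1},\qquad\Gamma\coloneqq t^{-r}\log(1/t).
\end{gathered}
\end{equation}

\emph{Continuation of $G=G_{k_2}(x_1,\cdot)$.} Let $w_j,A_j$ belong to $k_j$, and set
$$\Theta_j(\zeta)=\sigma^{-1}\log w_j\big(x_1;A_j(x_1)-e^\zeta\big).$$
By \eqref{eq:asy}, these functions satisfy the hypotheses of Fact~\ref{f:inv} with $\theta=\pi$ and $R$ independent of $x_1$. Inverting $\Theta_2$ continues $G$ holomorphically to the sector
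$$\re(\sigma^{-1}\log w)<-C,\qquad|\im(\sigma^{-1}\log w)|<0.9\pi,$$
where $|G|^2\le C|F|$. For $z\in\mathcal Q$ we have $|\im\Theta_1|<0.74\pi$, and $\re\Theta_1\to-\infty$ uniformly as $t\to0$. Hence, for a small fixed $\kappa\le1/4$, the function $G$ is holomorphic on $|u-u_1(x_1;a)|\le\kappa|w|$. On this disc $|G^{(j)}|\le C|w|^{1-j}/\ell$ for $j\le2$.

\emph{Comparison of trajectories.} Let $u_2$ solve $u''=k_2f(u)$ backwards from the Cauchy data of $u_1$ at $x_*$. Put $e=u_2-u_1$ and $\phi=(|e|+\ell|e'|)/|w|$. While $\phi\le\kappa$, \eqref{eq:asy} and \eqref{eq:size} give $|\phi'|\le(C_f\phi+CM)/\ell$. Also $\phi(x_*)=0$ and $\int_{x_1}^{x_*}dx/\ell\le C+4\log(4/d)$. Gronwall's lemma yields
\begin{equation}\label{eq:phi}
\phi\le C_0Md^{-N_1},
\end{equation}
with $N_1$ depending only on $f$. So $u_2$ exists on $[x_1,x_*]$, is holomorphic in $a$, and obeys \eqref{eq:phi} on the set $\mathcal Q'=\{z\in\mathcal Q:d>0,\ C_0Md^{-N_1}<\kappa\}$.

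For small $t$, the set $\mathcal Q'$ is connected and contains $-1$. For real $z$ near $-1$, \eqref{eq:same} shows that $u_2$ is an equilibrium for $k_2$ on $[0,x_*]$. Thus $u_2'(x_1)=G(u_2(x_1))$. By analytic continuation, this identity holds throughout $\mathcal Q'$.

The function $D=G(u_1(x_1))-u_1'(x_1)$ is holomorphic on $\mathcal Q$, and $|D|\le C|w|/\ell$. On $\mathcal Q'$ it equals $e'-G(u_2)+G(u_1)$. Outside $\mathcal Q'$ we have $Md^{-N_1}\ge c$. In both cases $|D|\le CMd^{-N_1}|w|/\ell$. Cauchy's estimate on discs of radius $d/4$ then gives
\begin{equation}\label{eq:D}
|\partial_aD|\le CMd^{-N_1-1}|w|/(t\ell)\qquad(z\in\mathcal D).
\end{equation}

\emph{A Wronskian identity.} Let $U=\partial_au_1$, so that $|U|\le C|w|/\ell$. On $\mathcal Q'$, the Wronskian $\Omega=e'U-eU'$ vanishes at $x_*$, and
\begin{align*}
\Omega'&=\big(k_2f(u_2)-k_1f(u_1)-k_1f_u(u_1)e\big)U\\
&=\tilde k\,\partial_aF(u_1)+O\big((M+\phi)\phi|w|^2\ell^{-3}\big).
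\end{align*}
At $x_1$ we have $e'=D+G(u_2)-G(u_1)$ and $U'=G_u(u_1)U-\partial_aD$. Therefore
$$\Omega(x_1)=DU+\big(G(u_2)-G(u_1)-G_u(u_1)e\big)U+e\,\partial_aD.$$
Choose an integer $N\ge2N_1+r+2$. Combining these identities with \eqref{eq:size}--\eqref{eq:D} gives, on $\mathcal D\cap\mathcal Q'$,
$$\Big|DU(x_1)+\int_{x_1}^{x_*}\tilde k\,\partial_aF(u_1)\,dx\Big|\le CM^2\Gamma d^{-N}.$$
The bound also holds on $\mathcal D\setminus\mathcal Q'$, since there both terms are $O(\Gamma d^{-r-2})$ and $Md^{-N_1}\ge c$. By \eqref{eq:ker}, the integral equals $t^{-r}\Phi(z)$. Set $H=-t^rDU(x_1)$. Since $M\le Ct$, we have $M^2\log(1/t)\le CM^{3/2}$, and \eqref{eq:key} follows.
\end{proof}

\subsection{Recovery of the unknown profile}\label{sec:rec}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $x_*\coloneqq\inf\{x:k_1=k_2\text{ a.e. on }(x,1)\}$ is positive.

\emph{Step 1: removal of the common layer.} Under (F1) or (F2), equilibria with the same positive setpoint in $Y$ have the same Cauchy data at $1$, so they agree on $[x_*,1]$. By \eqref{eq:mono}, their values at $x_*$ fill an interval. Analyticity gives $G_{k_1}(x_*,\cdot)=G_{k_2}(x_*,\cdot)$ on $I$. Moreover,
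\begin{equation}\label{eq:bd}
G_k(x_*,y)^2/(2F(y))\to k(x_*)\qquad\text{as }y\to u_\infty.
\end{equation}
If $k(x_*)>0$, this is contained in \eqref{eq:asy}. If $k(x_*)=0$, equilibria are affine on a fixed interval to the left of $x_*$. Then $|G_k(x_*,y)|\le C|y|$, which again gives \eqref{eq:bd}.

It follows that $k_1(x_*)=k_2(x_*)$. This value is positive, since otherwise both profiles would vanish just to the left of $x_*$. Thus \eqref{eq:same} holds. By the definition of $x_*$, we have $M>0$ for every $x_1<x_*$.

\emph{Step 2: conclusion under (F1) or (F2).} Let $\mu=\|q\|_\infty$, which is comparable to $M$ and tends to $0$ with $t$. Fact~\ref{f:lk}, applied to $\tilde k$ on the rescaled layer, gives
\begin{equation}\label{eq:hol}
\Lambda\coloneqq\mu+[q]_\epsilon\le C\mu^{1-1/n}.
\end{equation}
Let $J$ be the identity under (F2). Under (F1), let
$$J\Phi(z)=r\int_{-1}^z(z-\zeta)^{r-1}\Phi(\zeta)\,d\zeta.$$
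For $z=\tau+i\eta$ with $\tau,\eta\in(0,1)$, we integrate along the polygon with vertices $-1$, $-1+i$, $\tau+i$, $z$. On this path $d\ge\eta$, so \eqref{eq:key} and $|\Phi|\le C\mu d^{-r-1}$ imply
\begin{equation}\label{eq:J}
|JH(z)|\le C\mu\eta^{-N},\qquad|JH(z)-J\Phi(z)|\le C\mu^{3/2}\eta^{-N}.
\end{equation}
For $H$, the polygon can be replaced by a segment. Hence $JH$ is holomorphic across $(0,1)$ and real there.

Let $\tau\in[\delta,1-\delta]$ and $\eta\le\delta/4$, with $\delta$ small. On the circle $|\zeta-\tau|=\delta/2$ we have $|(\zeta-\tau)^2-\delta^2/4|=\delta|\im\zeta|$. The maximum principle for $((\zeta-\tau)^2-\delta^2/4)^NJH(\zeta)$ therefore gives $|JH|\le C\mu\delta^{-N}$ on $|\zeta-\tau|\le\delta/3$. Since $JH(\tau)$ is real,
\begin{equation}\label{eq:imH}
|\im JH(z)|\le C\mu\eta\delta^{-N-1}.
\end{equation}

Next we compute $\im J\Phi$. Differentiating $((z-\zeta)/(s-\zeta))^r$ in $\zeta$ shows that
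$$J\big[(s-\cdot)^{-r-1}\big](z)=\Big(\frac{1+z}{1+s}\Big)^r\frac1{s-z},$$
which is also true for $r=0$. The imaginary part of this expression is
$$\Big(\frac{1+\tau}{1+s}\Big)^r\frac\eta{|s-z|^2}+O\Big(\frac\eta{|s-z|}\Big).$$
Under (F1), the contribution of $\mathcal E$ to the kernel of $J\Phi$ is at most
$$Ct^\epsilon\Big(1+\int_0^\infty\varsigma^{r-1}(|s-\tau|+\varsigma)^{\epsilon-r-1}d\varsigma\Big)\le Ct^\epsilon|s-\tau|^{\epsilon-1}.$$
Under (F2), the imaginary part of that contribution is at most
$$\frac{C\eta}{|s-z|^2\log(1/t)}+\frac C{|s-\tau|\log^2(t|s-\tau|)}$$
in modulus. In both cases the integral over $s\in[0,1]$ is $o(1)$ as $t\to0$, uniformly in $z$. The usual estimate for the Poisson kernel now gives
\begin{equation}\label{eq:imPhi}
\im J\Phi(z)=\pi q(\tau)+O(\Lambda\eta^\epsilon+\mu\eta/\delta)+o(\mu).
\end{equation}

Every point of $[0,1]$ is within $\delta$ of $[\delta,1-\delta]$. Thus \eqref{eq:hol}--\eqref{eq:imPhi} yield
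$$\mu\le C\big(\mu^{1-1/n}\delta^\epsilon+\mu\eta\delta^{-N-1}+\mu^{3/2}\eta^{-N}\big)+o(\mu).$$
Take $\eta=\mu^{1/(4N)}$ and $\delta=\eta^{1/(N+2)}$. If $n>4N(N+2)/\epsilon$, the right side is $o(\mu)$. This contradicts $\mu>0$.

\emph{Step 3: the case (F3).} Here the edge of the dead core plays the role of the singularity. Let $\sigma=2/(1-m)$, and first suppose that $k(x_*)>0$. Extend $k$ from the left of $x_*$ as a positive $C^n$ function. For $(s,l)$ near $(x_*,0)$, consider the following equation for a positive $\phi\in C[0,1]$:
$$\phi(\theta)=\int_0^1(1-\vartheta)\vartheta^{\sigma-2}k(s+l\theta\vartheta)\,\phi(\theta\vartheta)^m\,d\vartheta.$$
In terms of $\log\phi$, the right side is a contraction of constant $m$ in the uniform norm. By the implicit function theorem, its fixed point is $C^n$ in $(s,l)$. The function $u(s+l\theta)=(l\theta)^\sigma\phi(\theta)$ solves $u''=ku^m$ with $u(s)=u'(s)=0$. The equilibria on $[0,x_*]$ with small boundary value are therefore
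\begin{equation}\label{eq:core}
u(x;s)=(x-s)_+^\sigma\,\psi(x,s),\qquad\psi\in C^n,\quad\psi(s,s)^{1-m}=\frac{k(s)}{\sigma(\sigma-1)}.
\end{equation}
This proves \eqref{eq:bd} with $u_\infty=0$. If $k(x_*)=0$, the same limit follows from $0\le G_k(x_*,y)\le Cy$.

Equilibria for $k_1$ and $k_2$ with the same setpoint in $Y$ again agree on $[x_*,1]$. Indeed, they agree while positive, and both vanish to the left of a zero. By admissibility, $G_{k_1}(x_*,y)=G_{k_2}(x_*,y)$ for all small $y\ge0$. As in Step 1, $k_1(x_*)=k_2(x_*)>0$. Put $t=x_*-x_1$ and $M=\max_{[x_1,x_*]}|\tilde k|\in(0,Ct]$.

Let $\mathcal J_j(u)=\int_0^{x_*}(u'^2/2+k_jF(u))$. Its minimum subject to $u(x_*)=y$ vanishes at $y=0$ and has derivative $G_{k_j}(x_*,y)$. So the two minima are equal for small $y$. Let $u_1$ be given by \eqref{eq:core} for $k_1$, with $s\in[x_1,x_*]$. Let $u_1+e$ minimize $\mathcal J_2$ with the same boundary value. By convexity of $F$,
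\begin{align*}
0\le\int\tilde kF(u_1)&=\mathcal J_2(u_1)-\mathcal J_2(u_1+e)\\
&\le-\int\tilde kf(u_1)e-\tfrac12\|e'\|_{\mathcal L^2}^2\le CM^2t^{2\sigma-1}.
\end{align*}
The last step uses $|e|\le t^{1/2}\|e'\|_{\mathcal L^2}$ on the support of $u_1$.

Put $q(\theta)=\tilde k(x_*-t\theta)$ and $s=x_*-t\tau$. The estimate becomes
$$\int_0^\tau q(\theta)(\tau-\theta)^{2\sigma-2}\kappa(\theta,\tau)\,d\theta=O(M^2)\qquad(0\le\tau\le1),$$
with $\|\kappa-1\|_{C^n}=O(t)$. Fix an integer $j>2\sigma-1$ and take $n>2j$. Convolution with $\tau^{j-2\sigma}$ gives
$$\Psi(\tau)\coloneqq\int_0^\tau q(\theta)(\tau-\theta)^{j-1}\tilde\kappa(\theta,\tau)\,d\theta=O(M^2).$$
Here $\tilde\kappa$ is the average of $\kappa(\theta,\theta+\vartheta(\tau-\theta))$ against a beta density in $\vartheta$, so $\|\tilde\kappa-1\|_{C^n}=O(t)$. Hence $\Psi^{(j)}=(j-1)!\,q+O(tM)$.

By the mean value theorem for $j$th differences, every subinterval of length $\delta$ contains a point where $|\Psi^{(j)}|\le CM^2\delta^{-j}$. Together with Fact~\ref{f:lk}, this gives
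$$M\le C\big(M^2\delta^{-j}+\delta M^{1-1/n}+tM\big).$$
For $\delta=M^{1/(2j)}$, the right side is $o(M)$ as $t\to0$. This contradiction completes the proof.
\end{proof}

\section{Joint state and parameter estimation}\label{sec:joint}
Let $n$ be as in Theorem~\ref{th:main}. We run the loop \eqref{eq:sys}--\eqref{eq:PI} in consecutive rounds, without resetting it. In round $j$, each of the setpoints
$$y_{j,i}=y_-+i(y_+-y_-)/j,\qquad i=1,\dots,j,$$
is held for a time $j^4$, and the final value $\chi_{j,i}$ of $\chi$ is recorded.

For an integer $B\ge1$, let $\K_B\subset\K^n$ consist of the profiles that admit a partition with the following properties. Each piece has length at least $1/B$. On each piece, either $k=0$, or $k\ge1/B$ and $\|k\|_{W^{n+1,\infty}}\le B$. These sets increase with $B$, and they are compact in $\mathcal L^2$ by the Arzel\`a--Ascoli theorem. Their union contains $\K^{n+1}$.

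At the end of round $j$, choose $\hat k_j\in\K_B$, with $B\le j$ as small as possible, such that
\begin{equation}\label{eq:fit}
\max_i|g_{\hat k_j}(y_{j,i})-\chi_{j,i}|\le\varepsilon_j\coloneqq\big(1/j+\omega_f(1/j)\big)^{1/2}.
\end{equation}
Set $\hat k_j=0$ if there is no such profile, and also $\hat k_0=0$. Let $\hat k(\cdot,t)$ be the latest estimate. The observer has the structure used in \cite{bcf}, with any gain $\alpha>0$ and any bounded initial state:
\begin{gather*}
\hat u_t=\lambda\hat u_{xx}-\hat kf(\hat u),\\
\hat u_x(0,t)=0,\qquad\hat u_x(1,t)=v+\alpha(y-\hat u(1,t)).
\end{gather*}

\begin{theorem}\label{th:joint}
Let $f$ satisfy (F1), (F2) or (F3), let $k\in\K^{n+1}$, and let $[y_-,y_+]$ be admissible for $k$. For all bounded initial states and exact measurements,
$$\|\hat k(\cdot,t)-k\|_{\mathcal L^2}+\|\hat u(\cdot,t)-u(\cdot,t)\|_{\mathcal L^2}\to0\qquad\text{as }t\to\infty.$$
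\end{theorem}
\begin{proof}
The distance to the current equilibrium is nonincreasing between switches, and grows by at most a constant at each switch. It is therefore at most $Cj^2$ during round $j$. Apply \eqref{eq:reg} with $\delta=1/j$. At the end of each holding period,
$$\|\tilde z\|\le Cj^2e^{-cj}+C\omega_f(1/j)\le C\varepsilon_j^2.$$
In particular $\chi$ is bounded for all time, and so is $u$ by \eqref{eq:max}. Moreover, the true profile satisfies \eqref{eq:fit} for large $j$. Hence the estimates eventually satisfy \eqref{eq:fit} and lie in one compact set $\K_B$.

Testing the difference of two equilibrium equations with the difference of their solutions gives $\lambda\|\bar u_1-\bar u_2\|_\infty\le f(y_+)\|k_1-k_2\|_{\mathcal L^1}$. Since $\lambda g_k=\int kf(\bar u)$, the map $k\mapsto g_k$ is continuous from $\K_B$ to $C[y_-,y_+]$. Every limit point of $(\hat k_j)$ thus has the same characteristic as $k$ on $[y_-,y_+]$. By Theorem~\ref{th:main}, $\hat k_j\to k$.

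The observer has bounded boundary input, so it is well posed by the argument of Proposition~\ref{p:reg}. Let $\eta=u-\hat u$. Since $\hat k\ge0$ and $f$ is nondecreasing,
\begin{align*}
\tfrac12\tfrac d{dt}\|\eta\|_{\mathcal L^2}^2&\le-\lambda\|\eta_x\|_{\mathcal L^2}^2-\lambda\alpha\eta(1)^2-\int(k-\hat k)f(u)\eta\\
&\le-c\|\eta\|_{\mathcal L^2}^2+C\|k-\hat k\|_{\mathcal L^2}^2.
\end{align*}
The last term tends to zero, and therefore so does $\eta$.
\end{proof}

\section{Example: reactions of unknown order}\label{sec:ex}
For power laws, Theorem~\ref{th:main} gives a complete answer, and the order need not be known.
\begin{corollary}
Consider the laws $f(u)=u^m$ for $u\ge0$, with $m>0$, and nonzero profiles $k\in\K^\infty$. The characteristic on $(0,\infty)$ determines $m$. If $m\ne1$, it also determines $k$. If $m=1$, every profile has the same characteristic as a constant one.
\end{corollary}
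\begin{proof}
By scaling, $g_k(y)/y=S(y^{m-1})$, where $S(\theta)$ is the steady input for the profile $\theta k$ at setpoint $1$. By comparison, $S$ is nondecreasing, and $S(\theta)\sim\theta\lambda^{-1}\int k$ as $\theta\to0$. So $g_k(y)/y$ is constant exactly when $m=1$. Otherwise its direction of monotonicity gives the sign of $m-1$, and its rate of decay at $0$ or $\infty$ gives $m$. Theorem~\ref{th:main} then determines $k$.

If $m=1$, a constant profile $k_0$ has the gain $\sqrt{k_0/\lambda}\tanh\sqrt{k_0/\lambda}$ found in \cite{bcf}. This gain takes every positive value.
\end{proof}

\section{Conclusions and extensions}
For the laws (F1)--(F3), the steady inputs produced by setpoint regulation determine every profile in $\K^n$, including the positions of its interfaces and inert layers. The restriction to one parameter in \cite{bcf} thus comes from first-order kinetics, and is not a limit of the method.

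Three questions remain open. We have not proved a quantitative stability estimate, so Theorem~\ref{th:joint} provides no convergence rate or noise bound. The required smoothness $n$ is large, and we do not know whether uniqueness holds for bounded measurable profiles. Finally, saturating laws with no real singularity, such as $u^2/(1+u^2)$, lie outside the present argument.

\end{document}
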